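\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\begin{frontmatter}

\title{Locating Posterior Collapse in Polynomial Time:\\
An Approximation Scheme for Gaussian Variational Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The collapsed state of a Gaussian variational autoencoder (VAE) is locally stable when the decoder variance lies above the top eigenvalue of the data covariance. Local stability does not tell whether collapse maximizes the evidence lower bound (ELBO) or is a failure of optimization. We show that this global question can be answered in polynomial time, to any fixed relative accuracy in the decoder variance.
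We consider VAEs with a standard Gaussian prior, a diagonal Gaussian encoder, a fixed isotropic decoder variance $\sigma'^2$ and unrestricted encoder and decoder maps, trained on any $M$ points in $\R^N$.
For every $\varepsilon>0$, a deterministic algorithm using $NM^{C(\varepsilon)}$ real operations returns a VAE whose ELBO gain over collapse at $\sigma'^2$ is at least the globally optimal gain at $(1+\varepsilon)\sigma'^2$. The exponent depends on neither the data dimension nor the latent dimension.
In particular, the global collapse threshold can be computed within a factor $1+\varepsilon$, although the covariance does not determine it within any constant factor.
The returned VAE uses at most $n_0(\varepsilon)$ latent coordinates, so further coordinates are never worth more than a factor $1+\varepsilon$ in the decoder variance.
The constants are very large: the result concerns the complexity of training and is not a practical training method.
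\end{abstract}

\begin{keyword}
Variational autoencoders \sep Posterior collapse \sep Global optimization \sep Approximation scheme
\end{keyword}
\end{frontmatter}

\section{Introduction}

A variational autoencoder (VAE) is trained by maximizing the evidence lower bound (ELBO), which rewards reconstruction and charges for the information placed in the latent variables~\cite{kingma}. Its best-known failure is \emph{posterior collapse}, in which the encoder returns the prior for every input~\cite{bowman}. When training ends in collapse, either the objective prefers that state or the optimizer has missed a better one. The two explanations call for different remedies, and their roles have long been debated~\cite{lucas,dai}.

For linear VAEs the covariance spectrum settles the matter~\cite{lucas,wang}. For nonlinear VAEs, Li, Zhang, Zhang and Chen~\cite{source} treated collapse as a phase transition. They found that the collapsed state becomes locally stable at $\sigma'^2=\lambda$, where $\sigma'^2$ is the decoder variance and $\lambda$ is the top covariance eigenvalue. They proposed this as a test to run on a dataset before training, and they asked for a theory that identifies the transition by more than the stability of the trivial solution. The subsequent criteria in~\cite{li2,doutsas} are also local.

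A global test must compare collapse with every nonlinear encoder and decoder. This is a nonconvex problem over functions, in which both the data dimension and the latent dimension may be large. Its answer can differ from $\lambda$ by an arbitrarily large factor. We show that it can nevertheless be solved in polynomial time to any fixed accuracy.

For Gaussian VAEs with diagonal encoder covariance, fixed decoder variance and unrestricted capacity, we prove the following:
\begin{enumerate}
\item On every finite dataset, a polynomial-time algorithm finds a VAE whose ELBO gain over collapse is globally optimal up to a factor $1+\varepsilon$ in $\sigma'^2$.
\item The global collapse threshold of every finite dataset can be computed within a factor $1+\varepsilon$ in polynomial time, together with a VAE that beats collapse at the computed value.
\item A number of latent coordinates that depends only on $\varepsilon$ matches every wider VAE in the same sense. This holds for every data distribution with finite second moment, in every dimension.
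\end{enumerate}

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:gain} defines the global problem. Section~\ref{sec:main} states the results and describes the algorithm. Sections~\ref{sec:app} and~\ref{sec:con} discuss their scope. The proofs are in the Appendix.

\section{Related works}\label{sec:rel}

\textbf{Criteria for collapse}: The global optima of linear VAEs are known and are tied to principal components~\cite{lucas,wang}. Their high-dimensional phase diagram was derived by the replica method in~\cite{ichikawa}. Dai, Wang and Wipf~\cite{dai} showed that a slightly nonlinear decoder can turn collapse into a bad local optimum. The Hessian criterion of~\cite{source} has been extended to partially collapsed states~\cite{li2} and, for affine decoders, to other priors and likelihoods~\cite{doutsas}. These Hessian criteria do not compare collapse with distant nonlinear solutions.

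\textbf{Unrestricted networks and rate--distortion theory}: The optimal decoder for a given encoder is a conditional mean~\cite{rezende}, and global optima have been described as the decoder variance tends to zero~\cite{daiwipf}. If the encoder need not be Gaussian, the ELBO becomes a rate--distortion objective~\cite{alemi}. Its first spectral instability is the one of deterministic annealing~\cite{rose}, while its behavior at zero rate involves a sub-Gaussian constant~\cite{gunduz}. The Gaussian constraint is a real restriction, since it makes the ELBO tight only for special decoders~\cite{shekhovtsov}. Our algorithm respects this constraint and competes with the constrained optimum.

\textbf{Complexity}: Several neighboring problems resist approximation. Euclidean $k$-means has no polynomial-time approximation scheme unless ${\rm P}={\rm NP}$~\cite{awasthi}. The largest directional fourth moment of a dataset is hard to approximate under the small-set expansion hypothesis~\cite{barak,hopkins}. On the positive side, the moments of a sub-Gaussian distribution have sum-of-squares certificates that lose a constant factor~\cite{dhpt}. We know of no earlier polynomial-time global guarantee for nonlinear VAEs on arbitrary data.

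\textbf{Borrowed techniques}: Approximating a mean by a small sample is Maurey's method~\cite{pisier}, and enumerating subsamples is familiar from clustering~\cite{inaba,kumar}. Paying logarithmically for the position of a codeword in a list comes from channel simulation~\cite{harsha,lielgamal}. We also use pairwise independent hashing~\cite{carter}, random-sign sketches~\cite{ams}, Lindeberg replacement~\cite{chatterjee} and the locally greedy method for submodular functions~\cite{fisher}. The fact that the mean mode and the variance mode of an encoder become unstable together was found in~\cite{source}, and around partially collapsed states in~\cite{li2}. Lemma~\ref{lem:resp} turns this observation into a quantitative replacement principle.

\section{The gain over the collapsed state}\label{sec:gain}

Let $\bm x_1,\dots,\bm x_M\in\R^N$ be the data, not all equal, and write $\av{h}=M^{-1}\sum_i h_i$. We center the data so that $\av{\bm x}=0$. The prior is $\gamma=\mathcal N(0,I_n)$. An \emph{encoder} assigns to each point a Gaussian $q_i=\prod_{j\le n}\mathcal N(\mu_{ij},\sigma_{ij}^2)$. Its \emph{rate} is
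\[
R=\av{\kappa},\qquad \kappa_i=\KL(q_i\|\gamma)=\tfrac12\sum_j\left(\mu_{ij}^2+\sigma_{ij}^2-1-\ln\sigma_{ij}^2\right).
\]
A \emph{decoder} is $\mathcal N(\bm f(\bm z),\sigma'^2I_N)$ with $\bm f$ measurable. These classes contain every network architecture for the model of~\cite{source}.

The collapsed state is $q_i=\gamma$, $\bm f=0$. Subtracting its ELBO from that of $(\bm f,q)$ gives the \emph{gain}
\begin{equation}
G(\bm f,q;\sigma'^2)=\frac{1}{\sigma'^2}\av{\E_{q_i}\phi_i(\bm f)}-R,\qquad \phi_i(\bm y)=\bm x_i\cdot\bm y-\tfrac12|\bm y|^2 .
\end{equation}
Put $L_i={\rm d}q_i/{\rm d}\gamma$, $A=\av{L}$ and $\bm U=\av{L\bm x}$. The best decoder is $\bm U/A$. Its gain is $V/(2\sigma'^2)-R$, where $V=\E_\gamma[|\bm U|^2/A]$ is the explained variance. We define
\begin{equation}
G_n(\sigma'^2)=\sup_q\left[\frac{V}{2\sigma'^2}-R\right],\qquad T_n=\sup_{q:\,R>0}\frac{V}{2R}.
\end{equation}
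Collapse is a global maximum of the ELBO exactly when $\sigma'^2\ge T_n$.

Let $\bm e$ be a top unit eigenvector of the covariance and let $0<t<1$. The encoder with one active coordinate, $\mu_{i1}=t\,\bm e\cdot\bm x_i/\sqrt\lambda$ and $\sigma_{i1}^2=1-t^2$, satisfies
\begin{equation}\label{eq:lin}
V\ge t^2\lambda,\qquad R=-\tfrac12\ln(1-t^2),
\end{equation}
as the decoder $t\sqrt\lambda\,z_1\bm e$ shows. In the other direction, Pinsker's inequality gives $V\le2\max_i|\bm x_i|^2\,I(\bm x;\bm z)$, and the mutual information is at most $R$. Hence
\begin{equation}\label{eq:range}
\lambda\le T_n\le\max_i|\bm x_i|^2\le M\lambda .
\end{equation}

The covariance does not determine $T_n$. The datasets $\{\pm1\}^N$ and $\{\pm\sqrt N\bm e_j\}_{j\le N}$ both have identity covariance. For the first, Pinsker's inequality in each coordinate gives $V\le2\sum_jI(x_j;\bm z)\le2R$, so $T_n=1$. For the second, take $\mu_{i1}=i/M$ and $\sigma_{i1}=1/(10M)$, and decode by the nearest mean. This gives $T_n\ge N/(3\ln 40N)$.

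\section{Locating the transition in polynomial time}\label{sec:main}

\subsection*{Main theorem}

An \emph{operation} is a real arithmetic operation or comparison, or an evaluation of the square root, the logarithm or the normal distribution function.

\begin{theorem}\label{thm}
For every $\varepsilon\in(0,1)$ there are constants $C(\varepsilon)$ and $n_0(\varepsilon)$ and a deterministic algorithm with the following property. Given any $M$ points in $\R^N$, any latent dimension $n\ge1$ and any $\sigma'^2>0$, it performs at most $NM^{C(\varepsilon)}$ operations. It returns a diagonal Gaussian encoder $q$ and a piecewise constant decoder $\bm f$, with at most $\min\{n,n_0(\varepsilon)\}$ latent coordinates, such that
\begin{equation}\label{eq:main}
G_n\big((1+\varepsilon)\sigma'^2\big)\;\le\;G(\bm f,q;\sigma'^2)\;\le\;G_n(\sigma'^2).
\end{equation}
\end{theorem}

There is no additive error in~\eqref{eq:main}. This is essential near the transition, where the optimal gain is arbitrarily small.

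\begin{corollary}[Global criterion]\label{cor:T}
For every fixed $\varepsilon\in(0,1)$, every finite dataset and every $n$, one can compute in $NM^{O_\varepsilon(1)}$ operations a number $\widehat T$ with $\widehat T<T_n\le(1+\varepsilon)\widehat T$, and a VAE that strictly beats collapse at $\sigma'^2=\widehat T$.
\end{corollary}

\begin{corollary}[Saturation of the latent dimension]\label{cor:n}
Let $n_0=n_0(\varepsilon)$. For every nondegenerate data distribution with finite second moment, in any dimension, and for all $n$ and $\sigma'^2$,
\[
G_{n_0}(\sigma'^2)\ge G_n\big((1+\varepsilon)\sigma'^2\big),\qquad T_n\le(1+\varepsilon)T_{n_0}.
\]
\end{corollary}

Here $G_n$ and $T_n$ are defined with expectations in place of data averages, and ``nondegenerate'' excludes only a point mass.

\subsection*{Structure of a competing VAE}

Set $\sigma'=1$. Given any encoder, we divide the data into two parts.

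The \emph{bulk} consists of points of bounded KL cost whose projections have sub-Gaussian tails. On the bulk, any group of weakly used latent coordinates can be replaced by a single coordinate at almost no loss. A bounded number of coordinates therefore suffices, and the decoder needs only a bounded number of values.

The other points form \emph{droplets}. They either pay a large KL cost or belong to a cluster whose mean is far from the origin. In both cases they can afford a constant number of extra nats. This is enough to encode them by narrow Gaussians in a thin part of the first latent axis, where they barely disturb the bulk.

Points with $|\bm x_i|^2\gg\ln M$ can simply be memorized. For the remaining points, a posterior mean carrying $h$ nats is approximated well enough by an average of about $(\ln M)/h$ data points. Each of these can be named with $O(h)$ bits, so the whole average needs $O(\ln M)$ bits. One list of polynomial size therefore contains good substitutes for all decoder values.

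\subsection*{The algorithm}

The algorithm does not need to find the bulk or the droplets. It proceeds as follows.
\begin{enumerate}
\item Build the list $Y$ of candidate decoder values.
\item Enumerate all decoders that take values in $Y$ on a fixed finite grid in latent space.
\item For each of them, greedily fill thin slots of the first latent axis with elements of $Y$. Let every data point choose between a slot and a Gaussian from a fixed finite set.
\item Return the best VAE found, or the collapsed state if no gain is positive.
\end{enumerate}
This search leaves a small additive error, which matters only against competitors with small explained variance. The spectral criterion of~\cite{source} removes it. If $\lambda$ is appreciably above $\sigma'^2$, a linear VAE already beats all such competitors. Otherwise a weakly encoded bulk earns essentially nothing, and only the droplets need to be matched.

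\section{Applicability and limitations}\label{sec:app}

\subsection*{Diagnosing collapse}

Suppose that training has collapsed at $\sigma'^2$. If the algorithm returns a positive gain, it exhibits a better VAE, so the optimizer or the architecture is responsible. If it returns zero gain, collapse is globally optimal at $(1+\varepsilon)\sigma'^2$, whatever the architecture. The same statements hold for the $\beta$-VAE~\cite{higgins}, whose gain is $\beta G(\bm f,q;\beta\sigma'^2)$.

\subsection*{What is not claimed}

The theorem concerns the training objective, and a good solution may memorize data. When $\sigma'^2$ is far below $\av{|\bm x|^2}/\ln M$, memorization alone satisfies~\eqref{eq:main}; the substance of the theorem is the remaining range, which contains the transition. The returned decoder has $O_\varepsilon(M)$ pieces, and we do not optimize over networks of a prescribed size or smoothness. We have not tried to make $C(\varepsilon)$ or $n_0(\varepsilon)$ small. Learned decoder variances and full encoder covariances are not covered.

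\section{Conclusions}\label{sec:con}

The global collapse threshold of a nonlinear Gaussian VAE is not a function of the covariance, but it can be computed from the training set in polynomial time to any fixed relative accuracy. The same is true of the whole optimal gain curve, with accuracy measured along the $\sigma'^2$ axis. At that accuracy a bounded latent dimension is always enough.

It would be useful to know how fast $C(\varepsilon)$ and $n_0(\varepsilon)$ must grow. It is also natural to ask whether gradient training, started from averages of small subsamples, has a comparable guarantee.

\appendix
\section{Derivation of Theorem~\ref{thm}}

Rescale the data so that $\sigma'=1$. Fix $\eta$ such that $1/\eta\ge100$ is an integer. The letter $C$ denotes absolute constants unless stated otherwise, and $C_\eta$ depends only on $\eta$. We write $\ln_+=\max(\ln,0)$, $P_S=|S|/M$ for a set $S$ of indices, and $\E$ for $\E_\gamma$.

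\subsection*{A short list of decoder values}

\begin{lemma}\label{lem:net}
Let $K\ge1$ and $0<\zeta\le1$. In $NM^{O(K/\zeta)}$ operations one can build a set $Y(K,\zeta)$ of $M^{O(K/\zeta)}$ vectors, containing $0$ and all data points, with the following property. Suppose that $\rho_i\ge0$, $\av\rho\le1$, and $\rho_i=0$ whenever $|\bm x_i|^2>K(1+\ln M)$. Then some $\bm y\in Y(K,\zeta)$ satisfies
\[
|\bm y-\av{\rho\bm x}|^2\le\zeta\av{\rho(1+\ln_+\rho)} .
\]
\end{lemma}

\begin{proof}
Put $\Delta=K(1+\ln M)$ and $\Lambda=288\Delta/\zeta$, and take a prime $p_0\in[M,2M]$. For each pair of residues $(s,s')$, let $u_i=(si+s')\bmod p_0$, and let $r_i$ be the rank of $i$ when the indices are sorted by $u_i$. For each integer $1\le k\le\Lambda$, put into the list all vectors $k^{-1}\sum_i\nu_i\bm x_i$ with integers $\nu_i\ge0$ and
\[
{\rm cost}(\nu):=\sum_i\nu_i\big(1+\ln_+(r_i/k)\big)\le\Lambda .
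\]
Add the data points. We have
\[
\sum_\nu \ee^{-2\,{\rm cost}(\nu)}=\prod_{r\le M}\big(1-\ee^{-2}\min(1,k^2/r^2)\big)^{-1}\le \ee^k ,
\]
so each triple $(s,s',k)$ contributes at most $\ee^{3\Lambda}=M^{O(K/\zeta)}$ vectors. The admissible $\nu$ form a downward closed set and can be listed by depth-first search.

Now fix $\rho\ne0$. Let $m=\av\rho$ and $h=\av{\rho\ln_+\rho}$. Since $\rho_i\le M$, we have $h\le\ln M$. Take $k=\lceil16\Delta/(\zeta(1+h))\rceil$, so that $9k(1+h)\le\Lambda$. Round $k\rho_i/M$ down to a multiple $\pi_i$ of $1/p_0$. The total amount removed is at most $\min(km,1)\le\sqrt{km}$, so
\[
\Big|k^{-1}\sum_i\pi_i\bm x_i-\av{\rho\bm x}\Big|\le\sqrt{\Delta m/k}.
\]
Draw $(s,s')$ uniformly. The $u_i$ are then uniform and pairwise independent. Set $\nu_i=\lfloor\pi_i\rfloor+\one[u_i/p_0<\pi_i-\lfloor\pi_i\rfloor]$ and $\bm y=k^{-1}\sum_i\nu_i\bm x_i$. Each $\nu_i$ has mean $\pi_i$ and variance at most $\pi_i$. Thus the mean squared deviation of $\bm y$ from its mean is at most $\Delta m/k$.

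If $\pi_i\ge1$, then $r_i\le M\le k\rho_i$. If $0<\pi_i<1$, pairwise independence shows that the mean of $r_i$ given $\nu_i=1$ is at most $1+M\pi_i\le1+k\rho_i$. By Jensen's inequality, the mean cost is at most $\sum_i\pi_i(1+\ln(2+\rho_i))\le3k(1+h)$. By Markov's inequality, some $(s,s')$ gives both cost at most $\Lambda$ and deviation at most $3\sqrt{\Delta m/k}$. The corresponding $\bm y$ is in the list, and its squared error is at most $16\Delta m/k\le\zeta m(1+h)\le\zeta(m+h)$.
\end{proof}

\subsection*{Bulk and droplets}

Fix $K\ge1$ and an arbitrary encoder, with rate $R$ and explained variance $V$. The following partition is used only in the analysis. Call a nonempty set $S$ \emph{far} if its mean $\bar{\bm x}_S$ satisfies
\[
|\bar{\bm x}_S|^2>K\big(1+\ln(1/P_S)\big).
\]
Remove all far singletons. Then remove far subsets of the remaining indices, one at a time, until none is left. Let $I$ be the remainder. For a unit vector $\bm e$ and $t>0$, the set $\{i\in I:\bm e\cdot\bm x_i>t\}$ is not far. Therefore
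\begin{equation}\label{eq:tail}
\av{\one_I\one[|\bm e\cdot\bm x|>t]}\le2\ee^{1-t^2/K}.
\end{equation}
The \emph{bulk} is $B=\{i\in I:\kappa_i\le K\}$. Let $H=I\setminus B$, $R_B=\av{\one_B\kappa}$ and $\bar P=1-P_B$. For any set $S$, put
\[
A_S=\av{\one_SL},\qquad \bm U_S=\av{\one_SL\bm x},\qquad V_S=\E\big[|\bm U_S|^2/A_S\big],
\]
with $V_\emptyset=0$. The \emph{droplets} are the removed sets and, if it is nonempty, $H$. Let $\bar A_S=A_S$ for a removed set, and $\bar A_H=A_H+\eta A_I$. For $i$ in a droplet $S$, let $\rho_i=L_i/\bar A_S\le M$. Finally, define
\[
W=\sum_{\text{droplets }S}\E\big[|\bm U_S|^2/\bar A_S\big],\qquad
\mathcal E=\av{\one_{B^c}\,\E_{q_i}(1+\ln_+\rho_i)} .
\]

\begin{lemma}\label{lem:split}
We have
\[
(1-\eta)V\le V_B+W,\qquad \bar P\le\frac{W+R}{K},\qquad
\mathcal E\le R-R_B+\eta R+C_\eta\frac{W+R}{K}.
\]
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $V\le V_I+\sum_{\rm removed}V_S$. With $\bm f=\bm U_I/A_I$,
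\[
(1-\eta)V_I=\E\big[2\bm U_B\cdot\bm f-A_B|\bm f|^2\big]+\E\big[2\bm U_H\cdot\bm f-\bar A_H|\bm f|^2\big]\le V_B+\E\big[|\bm U_H|^2/\bar A_H\big].
\]
This proves the first bound. A removed set has $V_S\ge P_S|\bar{\bm x}_S|^2$, so
\begin{equation}\label{eq:mass}
\sum_{\rm removed}P_S\big(1+\ln(1/P_S)\big)\le W/K .
\end{equation}
Together with $P_H\le R/K$, this proves the second bound.

For the third, use $\ln_+\rho_i\le\ln_+L_i+\ln_+(1/\bar A_S)$ and $\E_{q_i}\ln_+L_i\le\kappa_i+1$. For a removed set, Jensen's inequality gives $\E[A_S\ln_+(1/A_S)]\le P_S\ln(1+1/P_S)$, and these terms are summed by~\eqref{eq:mass}. For $H$, choose $t_0=t_0(\eta)\in(0,1)$ such that $t\ln(1/t)\le\eta(t\ln t-t+1)$ for $0<t\le t_0$. Splitting according to whether $A_I\le t_0$, and using $A_H\le A_I$, we get
\[
\E\big[A_H\ln_+(1/\bar A_H)\big]\le P_H\ln\frac1{\eta t_0}+\eta\,\E[A_I\ln A_I-A_I+1].
\]
By convexity the last expectation is at most $R+1-P_I\le R+W/K$.
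\end{proof}

\subsection*{Compressing the bulk}

In this subsection $\av h$ means $M^{-1}\sum_{i\in B}h_i$. A \emph{channel} is a family $(L_i)_{i\in B}$ of probability densities with respect to a reference probability measure. Now $\E$ and $\|\cdot\|_p$ refer to that measure. For $a\ge0$ put
\[
\mathcal V_a(L)=\E\frac{|\av{L\bm x}|^2}{\av L+a}.
\]
For the given encoder, $\mathcal V_0(L)=V_B$. Let $\psi(t)=t\ln^2(\ee+t)$, which is convex.

For weights $h_i\ge0$, a unit vector $\bm e$, $t>0$ and $k\in\{1,2\}$, we have
\begin{equation}\label{eq:mom}
\av{h(\bm e\cdot\bm x)^{2k}}\le CK^k\left(t+\av{h\ln_+^k(h/t)}\right).
\end{equation}
Indeed, the indices with $h_i\le t\exp((\bm e\cdot\bm x_i)^2/2K)$ contribute at most $CK^kt$ by~\eqref{eq:tail}. The others satisfy $(\bm e\cdot\bm x_i)^2\le2K\ln(h_i/t)$.

\begin{lemma}\label{lem:cont}
Let $0<a\le1$ and $D\ge1$. Let $L,L'$ be channels on the same space with $\av{\E\psi(L)},\av{\E\psi(L')}\le D$. Put $\bar A=\av L+a$ and $\bm g=\av{L\bm x}/\bar A$. Then
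\begin{gather}
\E\big[\bar A|\bm g|^4\big]+\E\av{L\,\phi(\bm g)^2}\le CK^2D,\label{eq:four}\\
\mathcal V_0(L)-\mathcal V_a(L)\le CK\sqrt{Da},\qquad
|\mathcal V_a(L)-\mathcal V_a(L')|\le CK\sqrt{D\av{\E|L-L'|}} .\label{eq:cont}
\end{gather}
\end{lemma}

\begin{proof}
Let $\bm e$ be the direction of $\bm g$. By Jensen and Cauchy--Schwarz, both $\bar A|\bm g|^4$ and $\av{L(\bm x\cdot\bm g)^2}$ are at most $\av{L(\bm e\cdot\bm x)^4}$. Apply~\eqref{eq:mom} with $t=\bar A$. Since $\ln_+^2(L_i/\bar A)\le2\ln_+^2L_i+2\ln_+^2(1/\av L)$ and $t\ln_+^2(1/t)$ is bounded, we obtain~\eqref{eq:four}.

Next, $-\partial_a\mathcal V_a=\E|\bm g|^2\le(CK^2D/a)^{1/2}$. Integrating gives the first part of~\eqref{eq:cont}. For the second, let $L^t=(1-t)L+tL'$, with corresponding $\bm g_t$. Then $\partial_t\mathcal V_a(L^t)=2\E\av{(L'-L)\phi(\bm g_t)}$, and $(L'-L)^2/L^t\le|L'-L|/\min(t,1-t)$. Apply Cauchy--Schwarz and~\eqref{eq:four} for $L^t$, and integrate over $t$.
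\end{proof}

Let $J$ be a set of latent coordinates. For $i\in B$, let $\bm\theta_i\in\R^{2|J|}$ have the entries
\[
\mu_{ij},\qquad {\rm sgn}(\sigma_{ij}-1)\big(\sigma_{ij}^2-1-\ln\sigma_{ij}^2\big)^{1/2}\qquad(j\in J).
\]
Then $|\bm\theta_i|^2/2\le K$ is exactly the KL cost of these coordinates. We compare two channels.
\begin{itemize}
\item The \emph{original channel} is the density of $(z_j)_{j\in J}$ under $q_i$ relative to the prior. Here we put $\bm\chi=(z_j,(z_j^2-1)/\sqrt2)_{j\in J}$.
\item The \emph{sketched channel} has as reference variables a uniform sign vector $\bm s\in\{\pm1\}^{2|J|}$ and an independent standard Gaussian scalar $z$. Its density is $\exp(\mu z-\mu^2/2)$ with $\mu=\bm\theta_i\cdot\bm s$. Here we put $\bm\chi=z\bm s$.
\end{itemize}
In both cases $\bm\chi$ is centered with identity covariance. Given $\bm s$, the sketched channel is a single Gaussian coordinate, and its KL cost has mean $|\bm\theta_i|^2/2$ over $\bm s$.

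\begin{lemma}\label{lem:exp}
There are $p\in(1,2]$ and $C_K$, depending only on $K$, such that both channels have the form $L_i=1+\bm\theta_i\cdot\bm\chi+d_i$ with
\[
\ln\E L_i^p+\|d_i\|_p+\|(\bm\theta_i\cdot\bm\chi)^2\|_p\le C_K|\bm\theta_i|^2 .
\]
\end{lemma}

\begin{proof}
Constants here may depend on $K$, and we drop the index $i$. The one-dimensional Gaussians of cost at most $K$ form a compact set. Choose $p$ so that $(p-1)\sigma^2\le1/2$ on this set and $4Kp(p-1)\le1$.

For one original coordinate, $\ln\E L^p$ is a smooth function of the parameters on this set, with minimum $0$ at the prior. Hence it is $O(|\bm\theta|^2)$. These bounds add over coordinates. For the sketched channel, the sub-Gaussian bound for sums of signs gives
\[
\E L^p=\E\,\ee^{p(p-1)\mu^2/2}\le\big(1-p(p-1)|\bm\theta|^2\big)^{-1/2}.
\]
In both cases $\|\bm\theta\cdot\bm\chi\|_4\le C|\bm\theta|$. The bound on $d$ now follows from the triangle inequality when $|\bm\theta|$ is bounded below.

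Suppose that $|\bm\theta|$ is small. One original coordinate has density $1+\xi_j$, and Taylor expansion in $L^2$ gives $\|\xi_j-\bm\theta_j\cdot\bm\chi_j\|_2\le C|\bm\theta_j|^2$, where the subscript selects the two entries of coordinate $j$. The $\xi_j$ are independent and centered, so
\[
\Big\|\prod_j(1+\xi_j)-1-\sum_j\xi_j\Big\|_2^2=\prod_j(1+\|\xi_j\|_2^2)-1-\sum_j\|\xi_j\|_2^2\le C|\bm\theta|^4 .
\]
For the sketched channel, $\|d\|_2^2=\E[\ee^{\mu^2}-1-\mu^2]\le C|\bm\theta|^4$.
\end{proof}

\begin{lemma}\label{lem:resp}
Let $L$ be either of the two channels. Let $X$ be a positive channel on an independent space, with $\ln\E X_i^p\le2KC_K$. Suppose that $0\le a\le1$, that $\bar A:=\av X+a\ge a_0>0$ everywhere, and that $r:=\av{|\bm\theta|^2}/2\le a_0$. Put $\bm m=\av{X\bm x}/\bar A$ and $c=(p-1)/4$. Then
\begin{equation}\label{eq:resp}
\mathcal V_a(XL)-\mathcal V_a(X)=\E\sum_k\frac{|\av{X\theta^{(k)}(\bm x-\bm m)}|^2}{\bar A}+O(r^{1+c}),
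\end{equation}
where $\theta^{(k)}$ is the $k$-th entry of $\bm\theta$. The implied constant depends only on $K$ and $a_0$.
\end{lemma}

\begin{proof}
Constants here may depend on $K$ and $a_0$. Assume $r>0$, and put
\[
\bar A'=\av{XL}+a,\qquad \bm S_1=\av{X(\bm\theta\cdot\bm\chi)(\bm x-\bm m)},\qquad \bm S_2=\av{Xd(\bm x-\bm m)} .
\]
Expanding the square around $\bar A'\bm m$ and using $\E L_i=1$ shows that the left side of~\eqref{eq:resp} is $\E\mathcal J$, where
\[
\mathcal J=|\av{XL\bm x}-\bar A'\bm m|^2/\bar A'=|\bm S_1+\bm S_2|^2/\bar A' .
\]
The main term on the right is $\E\mathcal J_0$, where $\mathcal J_0=|\bm S_1|^2/\bar A$. Define
\[
\Theta=r+\av{X\big(|d|+(\bm\theta\cdot\bm\chi)^2\big)},\qquad
\Omega=\av{X^p(1+L^p+|d|^p)},\qquad \Lambda=\ln(\ee+\Omega/r^p).
\]
By independence and Lemma~\ref{lem:exp}, $\|\Theta\|_p\le Cr$ and $\E\Omega\le C$.

Let $h$ be one of $X$, $XL$ and $X|d|$. Jensen's inequality with the weights $h/(\av h+r)$ gives
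\[
\av{h\ln_+(h/r)}\le\frac{\av h+r}{p-1}\ln\big(1+\av{h^p}/r^p\big).
\]
Thus~\eqref{eq:mom} yields $\av{h(\bm e\cdot\bm x)^2}\le C\Lambda(\av h+r)$ for every unit vector $\bm e$. In particular $|\bm m|^2\le C\Lambda$. By Cauchy--Schwarz,
\[
|\bm S_1|^2\le C\Lambda\bar A\Theta,\quad |\bm S_2|^2\le C\Lambda\Theta^2,\quad
|\bar A'-\bar A|\le\sqrt{\bar A\Theta}+\Theta,\quad \mathcal J\le C\Lambda(\bar A+\Theta).
\]
If $\Theta\le\bar A/16$, the first three bounds give $|\mathcal J-\mathcal J_0|\le C\Lambda\Theta\sqrt{\Theta/\bar A}$. Otherwise $\mathcal J$ and $\mathcal J_0$ are both at most $C\Lambda\Theta$. Since $\bar A\ge a_0$ and $2c\le1/2$, in both cases
\[
|\mathcal J-\mathcal J_0|\le C\Lambda\Theta^{1+2c}.
\]
Now $1+2c<p$, and $\|\Lambda\|_s=O(\ln(\ee+1/r))$ for every fixed finite $s$. H\"older's inequality gives $\E|\mathcal J-\mathcal J_0|\le Cr^{1+2c}\ln(\ee+1/r)\le Cr^{1+c}$.
\end{proof}

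The main term in~\eqref{eq:resp} is the same for the two channels. This is what allows us to merge coordinates.

\begin{lemma}\label{lem:bulk}
Let $0<\delta<1$ and $a=\delta^2/K^4$. There are $n_0$ and $\zeta_0>0$, depending only on $(K,\delta)$, with the following property. Put $n'=\min(n,n_0)$. There are a finite set $\mathcal Q\ni\gamma$ of diagonal Gaussians on $\R^{n'}$ and a finite grid of boxes partitioning a cube $[-Z,Z]^{n'}$, $Z\ge2$, both depending only on $(K,\delta,n')$, such that for all $\alpha\in[0,1]$ and $\zeta\le\zeta_0$,
\begin{equation}\label{eq:bulk}
\max_{\bm g}\left\{\av{\max_{q\in\mathcal Q}\big[\alpha\E_q\phi_i(\bm g)-\KL(q\|\gamma)\big]}-\frac{\alpha a}{2}\E|\bm g|^2\right\}\ge\frac{\alpha V_B}{2}-R_B-C\delta .
\end{equation}
Here $C$ is absolute, and $\bm g$ ranges over the \emph{grid decoders}: the functions that take one value from $Y(K,\zeta)$ on each box and vanish outside the cube.
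\end{lemma}

\begin{proof}
\emph{Step 1: regularization.} Under $q_i$, the variable $\ln L_i$ has mean $\kappa_i\le K$ and variance $\sum_j[\mu_{ij}^2\sigma_{ij}^2+(\sigma_{ij}^2-1)^2/2]$. The variance is at most $CK^2$, because $\sigma_{ij}^2\le CK$ and $(u-1)^2\le2\max(1,u)(u-1-\ln u)$. So we may take $D=CK^2$ in~\eqref{eq:cont}, and $\mathcal V_a(L)\ge V_B-C\delta$.

\emph{Step 2: merging coordinates.} Take $0<r_0\le a/2$. Keep each coordinate that contributes at least $r_0$ to $R_B$. Group the others into blocks that contribute between $r_0$ and $2r_0$, except for one block that may contribute less. The total number of kept coordinates and blocks is at most $n$ and at most $n_0:=\lfloor K/r_0\rfloor+1$.

Replace the blocks by their sketched channels one at a time, with independent signs. At each step, the product $X$ of all other factors satisfies the hypothesis of Lemma~\ref{lem:resp} with $a_0=a$, by Lemma~\ref{lem:exp}. The total change of $\mathcal V_a$ is therefore $O_{K,a}(r_0^c)$. Choose $r_0$ to make it at most $\delta$.

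For each value $\bm s$ of all the signs we now have a diagonal Gaussian encoder $q^{\bm s}$. Pad it with inactive coordinates to dimension $n'$. The mean over $\bm s$ of the cost of $q_i^{\bm s}$ is $\kappa_i$, and the mean of $\mathcal V_a(q^{\bm s})$ is the value of $\mathcal V_a$ for the joint channel on $(\bm s,\bm z)$. The $L^p$ bound shows that this joint channel admits a constant $D$ depending only on $K$.

\emph{Step 3: finitely many Gaussians.} Replace $q_i^{\bm s}$ by $\gamma$ whenever its cost exceeds $K'$. This lowers the rate, changes the joint channel by at most $2K/K'$ in $L^1$, and raises $D$ by at most $\psi(1)$. By~\eqref{eq:cont}, we can choose $K'$ so that $\mathcal V_a$ changes by at most $\delta$.

The diagonal Gaussians on $\R^{n'}$ of cost at most $K'$ form a compact set. On it the density (in $L^1$), the cost and $\E\psi(L)$ are continuous. Rounding to a sufficiently fine finite subset $\mathcal Q$ therefore changes both $\mathcal V_a$ and the rate by at most $\delta$. Now fix signs that do at least as well as the average. We obtain $\tilde q_i\in\mathcal Q$ with
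\[
\tfrac\alpha2\mathcal V_a(\tilde q)-\av{\KL(\tilde q_i\|\gamma)}\ge\tfrac\alpha2V_B-R_B-C\delta .
\]

\emph{Step 4: finitely many decoder values.} Let $D$ now be the maximum of $\E\psi(L)$ over $\mathcal Q$. Use as cells the boxes of the grid and the exterior of the cube, and let $\bar L_i$ be the cell average of ${\rm d}\tilde q_i/{\rm d}\gamma$ under $\gamma$. Averaging does not increase $D$. Since $\mathcal Q$ is finite,~\eqref{eq:cont} gives $\mathcal V_a(\bar L)\ge\mathcal V_a(\tilde q)-\delta$ for a large cube and a fine grid.

Put $\bar A=\av{\bar L}+a$ and $\bm g^*=\av{\bar L\bm x}/\bar A$. Every $\bm g$ that is constant on cells satisfies
\[
\av{\E_{\tilde q_i}\phi_i(\bm g)}-\tfrac a2\E|\bm g|^2=\tfrac12\mathcal V_a(\bar L)-\tfrac12\E\big[\bar A|\bm g-\bm g^*|^2\big].
\]
On the exterior take $\bm g=0$. By~\eqref{eq:four} and Cauchy--Schwarz, this loses at most $\delta$ when $Z$ is large. On each box apply Lemma~\ref{lem:net} with $\rho=\one_B\bar L/\bar A$. The total loss is at most $\zeta(1+D+\ln(1/a))$, which is at most $\delta$ for small $\zeta_0$.
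\end{proof}

\subsection*{Encoding the droplets}

Averages again run over all indices. The procedure below takes as input a number $a\in(0,1]$, a list $Y\ni0$, a finite set $\mathcal Q$ of diagonal Gaussians, and a decoder $\bm g$ that is constant on each of finitely many boxes and vanishes outside $[-Z,Z]^{n'}$, with $Z\ge2$.

\emph{Slots.} For each level $\ell=1,\dots,\lceil\log_2M\rceil$, create $2^\ell/\eta$ slots. Their width $w_\ell$ is the largest power of two not exceeding $\eta^2/(8\ell^22^\ell)$. Add one more slot of level $1$, which always holds the vector $0$. We write $\ell(k)$ for the level of slot $k$ and $w^{(k)}=w_{\ell(k)}$. Then $\omega:=2\sum_kw^{(k)}\le\eta$. Put $\alpha=1-\omega$ and
\[
t_\ell=10\sqrt{\ln\frac1{\eta aw_\ell}},\qquad s_\ell=\frac{w_\ell}{2t_\ell},\qquad c_\ell=2+\ln\frac1{s_\ell}.
\]
These definitions give
\begin{equation}\label{eq:cost}
c_\ell\le(1+\eta)(\ell-1)\ln2+c_0,\qquad c_0:=C_\eta+\ln\big(1+\ln(1/a)\big).
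\end{equation}

\emph{Greedy filling.} A Gaussian $q\in\mathcal Q$ offers point $i$ the value $\alpha\E_q\phi_i(\bm g)-\KL(q\|\gamma)$. A slot of level $\ell$ that holds $\bm y$ offers
\[
v_i(\ell,\bm y)=(1-3\eta)\phi_i(\bm y)-c_\ell .
\]
Initially only the extra slot is filled, and the best offer to $i$ is some $b_i\ge-c_0$. Go through the other slots in any order. Into slot $k$ put the vector $\bm y_k\in Y$ that maximizes $\Delta_k(\bm y)-2w^{(k)}|\bm y|^2/\eta$, where $\Delta_k(\bm y)\ge0$ is the resulting increase of the average best offer. Let $F_i$ be the final best offer to $i$, and assign each point to an option that achieves it.

\emph{Assembly.} Let $P_k$ be the fraction of points assigned to slot $k$, and let $\bm u_k$ be their sum divided by $M$. Put $a_k=P_k+4w^{(k)}$ and $\hat{\bm y}_k=\bm u_k/a_k$. Tile $[0,\omega)$ by half-open intervals $I_k^+$ and $I_k^-$ of length $w^{(k)}$. For each multiple $\tau\in[0,1)$ of the smallest width, define
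\[
\bm f(\bm z)=\begin{cases}\pm\hat{\bm y}_k&\text{if }|z_1|\le Z\text{ and }(z_1-\tau)\bmod1\in I_k^\pm,\\ \bm g(\bm z)&\text{otherwise.}\end{cases}
\]
A point assigned to $q\in\mathcal Q$ is encoded by $q$. For a point assigned to slot $k$, the first coordinate has standard deviation $s_{\ell(k)}$ and is centered at the midpoint of $\tau+I_k^+$, and the other coordinates follow the prior. Return the VAE whose shift $\tau$ gives the largest gain.

\begin{lemma}\label{lem:drop}
There is $K_0=K_0(\eta)\ge1/\eta$ with the following property. Suppose that
\begin{equation}\label{eq:K}
K\ge K_0\big[1+\ln(1+\ln(1/a))\big]
\end{equation}
and $Y=Y(K,\zeta)$ with $\zeta\le\eta$. Then for every competing encoder, of any latent dimension, the returned gain is at least
\begin{equation}\label{eq:drop}
\av{\one_Bb}-\frac{\alpha a}2\E|\bm g|^2+(1-12\eta)\frac W2-(R-R_B)-5\eta R .
\end{equation}
\end{lemma}

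\begin{proof}
\emph{Step 1: the offers are nearly realized.} A slot encoder has mean in $[0,2]$, so its KL cost is at most $c_\ell$. Outside its own interval, its density relative to $\gamma$ is at most $s_\ell^{-1}\exp(4-t_\ell^2/4)\le\eta a$.

For a fixed $\bm z$ with $|z_1|\le Z$, each interval $I_k^\pm$ is hit by exactly a fraction $w^{(k)}$ of the shifts. Also $\phi_i(\bm y)+\phi_i(-\bm y)=-|\bm y|^2$. Put $\Pi=\sum_kw^{(k)}|\hat{\bm y}_k|^2$. It follows that, at every $\bm z$, the average of $\phi_i(\bm f)$ over shifts is at least $\alpha\phi_i(\bm g)-\Pi$, and the average of $|\bm f|^2$ is at most $|\bm g|^2+2\Pi$.

The points of slot $k$ contribute the expectation of $\bm u_k\cdot\bm f-P_k|\bm f|^2/2$ under their common encoder. On their own interval $\bm f=\hat{\bm y}_k$. Elsewhere the integrand falls short of its value at $\hat{\bm y}_k$ by at most $a_k(\frac32|\hat{\bm y}_k|^2+|\bm f|^2)$. So their contribution is at least
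\[
\bm u_k\cdot\hat{\bm y}_k-\tfrac12P_k|\hat{\bm y}_k|^2-\eta a\,a_k\big(\tfrac32|\hat{\bm y}_k|^2+\E|\bm f|^2\big).
\]
Sum over $k$, use $\sum_ka_k\le2$, average over shifts, and subtract the loss $\Pi$ of the points that use $\mathcal Q$. The result is at least $(1-3\eta)\Psi-2\eta a\E|\bm g|^2$, where
\[
\Psi=\sum_k\frac{|\bm u_k|^2}{2a_k}\ge\sum_k\Big(\bm u_k\cdot\bm y_k-\tfrac12a_k|\bm y_k|^2\Big).
\]
Since $2\eta\le\alpha/2$, the returned gain is at least
\begin{equation}\label{eq:real}
\av F-2\sum_kw^{(k)}|\bm y_k|^2-\frac{\alpha a}2\E|\bm g|^2 .
\end{equation}

\emph{Step 2: codewords from the competitor.} For a droplet $S$ and a latent point $\bm z$ of the competitor, let $\bm y_S(\bm z)$ be the element of $Y$ nearest to $\bm U_S/\bar A_S=\av{\one_S\rho\bm x}$. The error is zero for a far singleton, and Lemma~\ref{lem:net} applies to every other droplet. Hence $\sum_S\E[\bar A_S|\bm y_S-\bm U_S/\bar A_S|^2]\le\eta\mathcal E$. Using $A_S\le\bar A_S$, we obtain
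\begin{equation}\label{eq:code}
\sum_S\av{\one_S\E_{q_i}\phi_i(\bm y_S)}\ge\frac{W-\eta\mathcal E}2,\qquad
W':=\sum_S\E\big[\bar A_S|\bm y_S|^2\big]\le2W+2\eta\mathcal E .
\end{equation}
For $i\in S$, let $\ell_i(\bm z)$ be the least $\ell\ge1$ with $2^\ell\ge\rho_i(\bm z)$. This level exists because $\rho_i\le M$, and $(\ell_i-1)\ln2\le\ln_+\rho_i$. Put $\bar v_i=\E_{q_i}v_i(\ell_i,\bm y_S)$. By~\eqref{eq:cost} and~\eqref{eq:code},
\begin{equation}\label{eq:vbar}
\av{\one_{B^c}\bar v}\ge(1-3\eta)\frac{W-\eta\mathcal E}2-(1+\eta)\mathcal E-c_0\bar P .
\end{equation}

\emph{Step 3: the greedy bound.} Let $\Delta=\av{F-b}=\sum_k\Delta_k(\bm y_k)$. Comparing each choice with $\bm y=0$ shows that $2\sum_kw^{(k)}|\bm y_k|^2\le\eta\Delta$. Best offers only increase during the procedure. So for every greedily filled slot $k$ and every $\bm y\in Y$,
\[
\Delta_k(\bm y_k)\ge\av{(v_i(\ell(k),\bm y)-F_i)_+}-2w^{(k)}|\bm y|^2/\eta .
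\]
Substitute $\bm y=\bm y_S(\bm z)$, integrate against $\bar A_S\,{\rm d}\gamma$, and sum over droplets. These measures have total mass at most $2$. Summing also over slots gives
\[
2\Delta\ge\frac1\eta\sum_\ell\sum_S\E\Big[2^\ell\bar A_S\av{(v_i(\ell,\bm y_S)-F_i)_+}\Big]-W' .
\]
Keep only the terms with $i\in S$ and $\ell=\ell_i(\bm z)$. For these, $2^\ell\bar A_S\ge L_i$. Therefore
\[
2\eta\Delta\ge\av{\one_{B^c}(\bar v-F)}-\eta W'\ge\av{\one_{B^c}(\bar v-b)}-\Delta-\eta W' .
\]
Let $\vartheta=(1-\eta)/(1+2\eta)\in[1-3\eta,1]$. Using $b_i\ge-c_0$, and then~\eqref{eq:code} and~\eqref{eq:vbar}, we get
\begin{align*}
\av F-2\sum_kw^{(k)}|\bm y_k|^2&\ge\av b+(1-\eta)\Delta
\ge\av{\one_Bb}+\vartheta\av{\one_{B^c}\bar v}-c_0\bar P-\eta W'\\
&\ge\av{\one_Bb}+(1-10\eta)\frac W2-(1+2\eta)\mathcal E-2c_0\bar P .
\end{align*}
Insert the bounds on $\mathcal E$ and $\bar P$ from Lemma~\ref{lem:split}. By~\eqref{eq:K}, the terms containing $1/K$ add up to at most $\eta(W+R)$ when $K_0$ is large. With~\eqref{eq:real}, this proves~\eqref{eq:drop}.
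\end{proof}

\subsection*{Proof of Theorem~\ref{thm}}

We choose the parameters in the following order. Let $K_0$ be as in Lemma~\ref{lem:drop}. Take $0<v_0\le\eta^2/8$ so small that the error in~\eqref{eq:resp}, for $K=K_0$ and $a_0=1/2$, is at most $\eta r$ whenever $r\le v_0$. Take $\delta$ so that the term $C\delta$ in~\eqref{eq:bulk} is at most $\eta v_0/2$. Finally, take $K_1$ so large that~\eqref{eq:K} holds for $K=K_1$ and $a=\delta^2/K_1^4$. This is possible because the right side of~\eqref{eq:K} grows like $\ln\ln K_1$. All these parameters depend only on $\eta$.

The algorithm returns the best of the following candidates:
\begin{enumerate}
\item[(i)] the collapsed state;
\item[(ii)] the output of the procedure for $a=1$, $Y=Y(K_0,\eta)$, $\mathcal Q=\{\gamma\}$, $\bm g=0$, $n'=1$ and $Z=2$;
\item[(iii)] its outputs for the parameters of Lemma~\ref{lem:bulk} at $(K_1,\delta)$, with $\zeta=\min(\eta,\zeta_0)$, for all grid decoders $\bm g$.
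\end{enumerate}
The grid has $O_\eta(1)$ boxes, so there are $M^{O_\eta(1)}$ grid decoders. Each run has $O_\eta(M)$ slots and $O_\eta(M\ln^2M)$ shifts. Every decoder is constant on each of $O_\eta(M)$ boxes and zero elsewhere, so offers and gains are computed exactly from the normal distribution function. The total is $NM^{O_\eta(1)}$ operations, and at most $\min(n,n_0)$ latent coordinates are used. The upper bound in~\eqref{eq:main} is immediate.

Let $\widehat G\ge0$ be the returned gain. We claim that every encoder of latent dimension $n$ satisfies
\begin{equation}\label{eq:goal}
\widehat G\ge\big(1-O(\eta)\big)\frac V2-R,
\end{equation}
with an absolute implied constant. We may assume that $R<V/2$. Applying Lemmas~\ref{lem:split}, \ref{lem:bulk} and~\ref{lem:drop} to (iii) gives, for every such encoder,
\begin{equation}\label{eq:add}
\widehat G\ge(1-13\eta)\frac V2-(1+5\eta)R-\frac{\eta v_0}2\ge(1-18\eta)\frac V2-R-\frac{\eta v_0}2 .
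\end{equation}
This proves~\eqref{eq:goal} when $V\ge v_0$. From now on assume $V<v_0$.

\emph{Case 1: $(1-18\eta)\lambda\ge1+\eta$.} Apply~\eqref{eq:add} to the linear encoder~\eqref{eq:lin} with $t^2=\eta/2$. Its rate is at most $t^2(1+t^2)/2$. We obtain $\widehat G\ge\eta^2/8-\eta v_0/2\ge v_0/2>V/2$.

\emph{Case 2: $(1-18\eta)\lambda<1+\eta$.} Then $\lambda\le1+24\eta$. Use the partition with $K=K_0$. In candidate (ii) we have $b_i\ge0$, so
\begin{equation}\label{eq:ii}
\widehat G\ge(1-12\eta)\frac W2-(R-R_B)-5\eta R .
\end{equation}
If $W\ge8v_0$, the right side is at least $W/4-2R\ge v_0>V/2$. Otherwise $\bar P\le\eta(W+R)\le\eta$. Apply Lemma~\ref{lem:resp} with all coordinates in $J$, $X\equiv1$, $a=0$ and $a_0=1/2$. Since the data are centered,
\[
|\av{\one_B\bm x}|^2=|\av{\one_{B^c}\bm x}|^2\le\lambda\bar P .
\]
Also $|\av{\one_B\theta^{(k)}(\bm x-\bar{\bm x}_B)}|^2\le\lambda\av{\one_B(\theta^{(k)})^2}$ for each $k$, by Cauchy--Schwarz. Hence
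\[
V_B\le\frac{\lambda(\bar P+2R_B)}{1-\bar P}+\eta R_B\le2R_B+O(\eta)(W+R).
\]
Substituting into~\eqref{eq:ii} gives $\widehat G\ge(1-O(\eta))(V_B+W)/2-R-O(\eta)R$. Now~\eqref{eq:goal} follows from Lemma~\ref{lem:split} and $R<V/2$.

Choose $\eta$ so small that the factor in~\eqref{eq:goal} is at least $1/(1+\varepsilon)$. Taking the supremum over encoders proves~\eqref{eq:main}.\qed

\subsection*{Proofs of the corollaries}

For Corollary~\ref{cor:T}, put $\varepsilon'=\varepsilon/3$. Run the algorithm with accuracy $\varepsilon'$ at $\sigma'^2=(1+\varepsilon')^{-k}\max_i|\bm x_i|^2$ for $k=0,1,\dots$, and let $\widehat T$ be the first value at which the gain is positive. By~\eqref{eq:range} and~\eqref{eq:main}, this happens for some $1\le k=O(\varepsilon^{-1}\ln M)$. A positive gain implies $\widehat T<T_n$. The previous run returned zero gain, so $T_n\le(1+\varepsilon')^2\widehat T\le(1+\varepsilon)\widehat T$.

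For finite datasets, the first inequality of Corollary~\ref{cor:n} is contained in Theorem~\ref{thm}. To extend it, let $\bm x$ and $\bm x'$ be coupled so that their mean squared distance is at most $d^2$. Given an encoder for $\bm x$, use the same latent variable for $\bm x'$. This is a randomized encoder with the same mean KL cost. Its $\sqrt V$ differs by at most $d$, because centering and conditional expectation are contractions in $L^2$.

Randomization does not increase the supremum of the gain. Indeed, bounded decoders approach the optimal reconstruction term. For a bounded decoder the objective is continuous in the Gaussian parameters, so a nearly best Gaussian can be selected measurably for each input. Since $V$ is at most the total variance, $G_n(\sigma'^2)$ is thus continuous in the quadratic Wasserstein distance, uniformly in $n$. Finite datasets are dense for this distance, so the inequality passes to the limit. The inequality for the thresholds follows because $G_n(\sigma'^2)>0$ exactly when $\sigma'^2<T_n$.\qed

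\end{document}
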